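# The Cost of a Recurrency Set in Steady-State Rare Event Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Multilevel Splitting estimates a small steady-state probability $\gamma=\mu(B)$ of a Markov chain in two stages. An ordinary run collects the points where the chain enters a recurrency set $A$, and a rare event method is started from these points. We ask how long the first stage must be if the second is perfect. This is governed by a quantity $V_A(B)$, the origin variance, which no importance function can reduce. For every chain with an atomless stationary law and summable mixing coefficients, we show that $A$ can be adapted to $B$ so that $V_A(B)$ is bounded uniformly in $B$. For threshold exceedances of nondegenerate Gaussian autoregressions, we find the exact power of $1/\gamma$ at which $V_A(B)$ grows when $A$ is the customary half-space. We also treat the case in which one set must serve exceedances in all directions of $\mathbb R^d$. If the autoregression matrix is invertible and the relaxation time is $e^{o(d)}$, the minimax origin variance over all measurable sets is $(e^{1/e}/\sqrt2)^{d+o(d)}$. In standardized coordinates it is attained by the ball of radius $\sqrt{2d/e}$.

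## 1 Introduction

The long-run fraction of time that a stochastic system spends in a dangerous set $B$ is a basic measure of risk in climate science, reliability and queueing. When this fraction $\gamma$ is small, direct simulation is too slow. A common remedy is to cut the path into cycles and to apply a rare event method within a cycle. In a continuous state space the cycles are usually delimited by the entrances into a set $A$; see Gunther and Wolff (1980) and Nicola et al. (1993).

Bisewski, Crommelin and Mandjes (2019), henceforth BCM, developed this idea into *Recurrent Multilevel Splitting* (RMS). Its first stage runs the chain and stores the entrance points, or *cycle origins*. Its second stage resamples these origins and applies splitting. BCM prove logarithmic efficiency under assumptions that make the origin of a cycle irrelevant. They advise choosing $A$ so that entrances are frequent and origins matter little, observe that these aims tend to conflict, and leave the construction of an optimal $A$ open. In their experiment with a rotating Ornstein–Uhlenbeck process the gain over Monte Carlo disappears, and both $A$ and the importance function are suspected.

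We ask *how much of the cost is due to the recurrency set alone*. To isolate it, we make the second stage exact and free. The remaining squared relative error after $N$ steps is asymptotically $V_A(B)/N$, and we call $V_A(B)$ the *origin variance*. We prove three results about it.

First, a good set exists under weak assumptions. If the stationary law has no atoms and the mixing coefficients are summable, then a sublevel set of the solution of the Poisson equation has origin variance bounded by a constant that depends on the chain only. Under a Poincaré inequality with constant $\tau$ the bound is $16\tau$, however rare $B$ is. Reversibility is not needed.

Second, the customary set can be very bad. For Gaussian autoregressions, with $A$ and $B$ opposite half-spaces, we obtain $1+V_A(B)=\gamma^{-\kappa+o(1)}$ with an explicit $\kappa$. In the rotating example with a small time step, $\kappa>0$ at every positive rotation speed, so no second stage can make RMS logarithmically efficient. Rotation is not the only cause. For a reversible autoregression with positive eigenvalues, $\kappa=0$ exactly when the slowest mode present in the observable carries at least half of its variance.

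Third, we solve the trade-off of BCM, on the exponential scale in the dimension, for invertible Gaussian autoregressions and sets that must serve exceedances in all directions. Balls are optimal among all measurable sets, and the best radius is $\sqrt{2d/e}$.

That starting points contribute to the error is well known in forward flux sampling. Allen, Frenkel and ten Wolde (2006) identified a "landscape variance" that further trials from the same points do not remove, and van Erp (2012) showed numerically that rare starting points can cause large errors. Baudel, Guyader and Lelièvre (2020) bound the bias caused by an approximate entrance law. Lagnoux and Lezaud (2016) optimize the intermediate thresholds of splitting. Cérou, Martel and Rousset (2022) compute the small-noise variance exponent of adaptive splitting for a given importance function and a fixed starting point; see also Glasserman et al. (1998). Webber, Aristoff and Simpson (2020) use the Poisson equation to optimize weighted ensemble, a steady-state method without cycles. To our knowledge, the error due to the origins has not previously been minimized over $A$, bounded uniformly in $B$, or evaluated as $\gamma\to0$.

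The manuscript is organized as follows. Section 2 fixes the setting, Section 3 introduces the origin variance, and Section 4 constructs a good recurrency set. Section 5 treats Gaussian chains and Section 6 is a summary. The longer proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Markov Chains and Mixing

Let $(X_n)_{n\in\mathbb Z}$ be a stationary Markov chain on $\mathbb R^d$ with kernel $P$, marginal law $\mu$ and filtration $(\mathcal F_n)$. We write $\|\cdot\|$ for the $L^2$ norm and $\partial f:=f(X_1)-f(X_0)$. Throughout, at least one of the following two conditions is assumed.

**(M)** The mixing coefficients $\beta(n):=\int\sup_G|P^n(x,G)-\mu(G)|\,\mu(dx)$ satisfy $\tau_{\rm mix}:=\sum_{n\ge0}\beta(n)<\infty$.

**(P)** For all $f\in L^2(\mu)$ we have $\operatorname{Var}_\mu f\le\tau\,\mathcal E(f)$, where $\mathcal E(f):=\frac12\|\partial f\|^2=\langle f,(I-P)f\rangle_\mu$.

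Condition (M) covers geometrically ergodic chains. In (P) necessarily $\tau\ge1/2$. Either condition implies ergodicity.

Fix $B$ with $\gamma:=\mu(B)>0$. The Poisson equation
$$g-Pg=1_B-\gamma\tag{2.1}$$
has a solution $g\in L^1(\mu)$, unique up to a constant. Under (M) the series $\sum_{n\geq0}(P^n1_B-\gamma)$ converges in $L^1$. Under (P) the operator $I-P$ is invertible on centered $L^2$ functions by the Lax–Milgram lemma, so that $g\in L^2$.

### 2.2 Recurrency Cycles and the RMS Estimator

A *recurrency set* is a measurable $A$ with $0<\mu(A)<1$. Put
$$J_n:=1\{X_{n-1}\notin A,\ X_n\in A\},\qquad \alpha_A:=\mathbb EJ_0,\qquad L:=\min\{n\ge1:J_n=1\},$$
and let $T_G:=\min\{n\ge0:X_n\in G\}$. The expected time in $B$ during a cycle with origin $x$ is
$$t(x):=\sum_{j\ge0}t_j(x),\qquad t_j(x):=\mathbb P_x(X_j\in B,\ L>j).$$

We use Kac's formula: for a nonnegative path functional $\Psi$ and the time shift $\vartheta$,
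$$\mathbb E\Psi=\mathbb E\Big[J_0\sum_{n=0}^{L-1}\Psi\circ\vartheta^n\Big].\tag{2.2}$$
If $-K$ is the last entrance time up to time $0$, and $O:=X_{-K}$ is the origin of the current cycle, then
$$\mathbb P(X_0\in B,\ O\in G,\ K=j)=\mathbb E[J_0\,1_G(X_0)\,t_j(X_0)].\tag{2.3}$$
In particular, $\xi_n:=J_nt(X_n)$ has mean $\gamma$.

The first stage of RMS observes $X_0,\dots,X_N$ and computes $\hat\alpha_A=N^{-1}\sum_{n=1}^NJ_n$. By a *second stage* we mean any estimator $\hat T_B$ whose conditional mean, given the first stage, is the average of $t$ over the observed origins. This includes multilevel splitting with any importance function, and also importance sampling. The estimator $\hat\gamma=\hat\alpha_A\hat T_B$, taken to be $0$ if no origin was observed, satisfies
$$\mathbb E[\hat\gamma\mid X_0,\dots,X_N]=\bar\gamma_N:=\frac1N\sum_{n=1}^N\xi_n.$$
Writing $\mathrm{RE}^2(\cdot)=\operatorname{Var}(\cdot)/\gamma^2$, we have $\mathrm{RE}(\hat\gamma)\ge\mathrm{RE}(\bar\gamma_N)$, with equality for an exact second stage. The workload is at least $N$. Logarithmic efficiency means that the workload times $\mathrm{RE}^2(\hat\gamma)$ is at most $\gamma^{-o(1)}$.

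## 3 The Origin Variance

Define
$$V_A(B):=\lim_{N\to\infty}N\,\mathrm{RE}^2(\bar\gamma_N),\qquad D_A(B):=\frac{\|\xi_0\|^2}{\gamma^2},$$
abbreviated to $V$ and $D$. By (2.3),
$$D=\frac{1+\chi^2}{\alpha_A},\tag{3.1}$$
where $\chi^2$ is the chi-square divergence of the law of $O$ given $X_0\in B$ from the law of $X_0$ given $J_0=1$. Thus $D$ combines the two aims of BCM in one number. Part (b) below shows that, up to mixing factors, this is the number to minimize.

**Theorem 1.** *(a) Suppose that $J_0g(X_0)\in L^2$, which is automatic under (P). Then the limit $V$ exists and*
$$\gamma^2V=\mathbb E\big[J_0\operatorname{Var}_{X_0}\big(g(X_L)-\gamma L\big)\big].\tag{3.2}$$
*Consequently, for every $m\in\mathbb R$,*
$$\sqrt V\le\gamma^{-1}\|J_0(g(X_0)-m)\|+\sqrt{2\mathbb ET_A}+\sqrt{2\mathbb ET_{A^c}}.\tag{3.3}$$

*(b) Under (P),*
$$\frac{V}{8\tau}\le D\le60\,\tau\,(1+V).\tag{3.4}$$
*Moreover, for every $N\ge1$ and every second stage,*
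$$1+N\,\mathrm{RE}^2(\hat\gamma)\ge\frac{D}{480\,\tau^2}.\tag{3.5}$$

*Proof.* See Appendix A. ∎

The hitting times in (3.3) are controlled by the following bounds of a standard type, also proved in Appendix A.

**Lemma 1.** *(a) If $\mu(G)>0$, then $\mathbb ET_G\le4\tau_{\rm mix}/\mu(G)^2$ under (M), and $\mathbb ET_G\le\tau\mu(G^c)/\mu(G)$ under (P).*

*(b) We have $\|J_0T_{A^c}\|^2\le2\mathbb ET_{A^c}$ and $\|J_0L\|\le\sqrt{2\mathbb ET_A}+\sqrt{2\mathbb ET_{A^c}}$.*

## 4 Choice of Recurrency Set

The function $g$ ranks states by the excess time that the chain will spend in $B$. It suffices to put the lowest third of the states in $A$.

**Theorem 2.** *Let $A$ be a recurrency set such that, for some $m\in\mathbb R$ and $q\ge0$,*
$$\{g<m\}\subseteq A\subseteq\{g\le m+q\gamma\}.$$
*Then*
$$\sqrt{V_A(B)}\le\sqrt{2\mathbb ET_A}+2\sqrt{2\mathbb ET_{A^c}}+q.\tag{4.1}$$
*In particular, if $\mu$ has no atoms, then for every $B$ there is a set $A$ with $\mu(A)=1/3$ such that*
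$$V_A(B)\le288\,\tau_{\rm mix}\quad\text{under (M)},\qquad V_A(B)\le16\,\tau\quad\text{under (P)}.$$
*Under (P) this set also has $\alpha_A\ge2/(9\tau)$.*

*Proof.* Let $f:=(m-g)_+$, which is integrable and vanishes outside $A$. Where $f>0$, equation (2.1) gives
$$f=m-Pg-1_B+\gamma\le Pf+\gamma.$$
Hence $f\le1_A(\gamma+Pf)$ almost everywhere. Iterating,
$$f(x)\le\gamma\,\mathbb E_xT_{A^c}+\mathbb E_x[f(X_n);\,T_{A^c}\ge n].$$
The last term tends to $0$ in $L^1(\mu)$, because the $f(X_n)$ are identically distributed and $\mathbb P(T_{A^c}\ge n)\to0$. For almost every $x\in A$ we therefore have
$$|g(x)-m|\le\gamma\,(\mathbb E_xT_{A^c}+q).$$
By Jensen's inequality and Lemma 1(b), $\|J_0(g(X_0)-m)\|\le\gamma(\sqrt{2\mathbb ET_{A^c}}+q)$. So Theorem 1(a) applies and yields (4.1).

If $\mu$ has no atoms, take $q=0$, let $m$ be a $1/3$-quantile of $g$, and include enough of $\{g=m\}$ to make $\mu(A)=1/3$. By Lemma 1(a), the right side of (4.1) is at most $4\sqrt{18\tau_{\rm mix}}$ under (M), and at most $4\sqrt\tau$ under (P). Finally, $\alpha_A=\mathcal E(1_A)\ge\mu(A)\mu(A^c)/\tau$. ∎

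The order of (4.1) cannot be improved. The two-state chain that switches with probability $p$ has $\mathbb ET_A=\mathbb ET_{A^c}=1/(2p)$, and (3.2) gives $V=(1-p)/p$ for both possible sets $A$.

**Remark.** One may worry that a small $V$ merely shifts the difficulty to the second stage. Assume (P). Given $X_0=x$, let $\sigma(x)$ be the standard deviation of $g(X_1)$, and let $\sigma_A(x)$ be that of $(1-J_1)t(X_1)$. Webber, Aristoff and Simpson (2020, Theorem 3.1) identify $\mu(\sigma)^2$ as the optimal variance constant of weighted ensemble for geometrically ergodic chains. The same functional for cycles is $\mu(\sigma_A)^2$. We show in Appendix A that
$$\big|\mu(\sigma_A)-\mu(\sigma)\big|\big/\gamma\le\sqrt{V_A(B)}.\tag{4.2}$$
By this measure, the set of Theorem 2 changes the difficulty of the splitting problem by at most $4\sqrt\tau$.

## 5 Ornstein–Uhlenbeck Process

Let $X_{n+1}=FX_n+Z_{n+1}$ be stationary, with i.i.d. centered nondegenerate Gaussian noise. This includes the Euler schemes for Ornstein–Uhlenbeck processes studied by BCM. We use coordinates in which $\mu=\mathcal N(0,I)$. The noise covariance is then $I-FF^\top$, so the operator norm $\rho$ of $F$ is less than $1$. By Gebelein's inequality, $\|P^nf\|\le\rho^n\|f\|$ for centered $f$. Hence (P) holds with $\tau:=1/(1-\rho)$.

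For a unit vector $w$ put
$$B=B_{w,u}:=\{x:\langle w,x\rangle\ge u\},\qquad Y_n:=\langle w,X_n\rangle,\qquad c_n:=\operatorname{Cov}(Y_0,Y_n).$$
Write $(F^\top)^nw=r_nw_n$ with $r_n\ge0$ and $|w_n|=1$. Then $r_{n+1}\le\rho r_n$, and $r_n^2$ is the variance of $\mathbb E[Y_n\mid X_0]$.

### 5.1 Half-Spaces

As in BCM, let $A=\{x:\langle w,x\rangle\le\ell\}$. We fix $F,w,\ell$ and let $u\to\infty$. Let $\delta_n$ be the norm of the $L^2$ projection of $Y_n$ onto the cone
$$\mathcal C:=\{a_0Y_0-a_1Y_{-1}:a_0,a_1\ge0\},$$
and define
$$\Delta_n:=r_n^2-2\delta_n^2,\qquad\Delta:=\sup_{n\ge1}\Delta_n,\qquad\kappa:=\frac{2\Delta}{1+\Delta}.$$
Since $\delta_n\le r_n\to0$, we have $\kappa\in[0,1)$.

**Theorem 3.** *As $u\to\infty$, both $1+V_A(B)$ and $D_A(B)$ equal $\gamma^{-\kappa+o(1)}$. If $\kappa>0$, no choice of $N$ and of the second stage makes RMS logarithmically efficient.*

**Corollary 1.** *(a) Let $F$ be symmetric and positive definite. Among the eigenspaces not orthogonal to $w$, take the one with the largest eigenvalue, and let $\pi_1$ be the squared length of the projection of $w$ onto it. Then $\kappa=0$ if and only if $\pi_1\ge1/2$.*

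*(b) Let $F=I-hQ$ with $Q=\begin{pmatrix}1&\theta\\-\theta&1\end{pmatrix}$ and $\theta>0$. Then*
$$\lim_{h\downarrow0}\Delta=\frac{\theta}{\sqrt{1+\theta^2}}\exp\Big(-\frac{\pi/2+\arctan\theta}{\theta}\Big).$$

*Proof of Theorem 3 and Corollary 1.* See Appendix B. ∎

Part (b) is the rotating example of BCM. The table sets the limiting exponent beside the efficiency gains in their Table 3. The comparison is qualitative, since their figures are for $h=0.01$ and $\gamma=10^{-6}$ and include the second stage.

| $\theta$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $\lim_{h\downarrow0}\kappa$ | 0.015 | 0.126 | 0.263 | 0.380 | 0.541 |
| Reported gain over Monte Carlo | 31.9 | 27.9 | 7.1 | 5.8 | 1.0 |

As $\theta\to\infty$ the limiting exponent tends to $1$, the exponent of crude Monte Carlo.

A large variance need not imply a large typical error, as Chatterjee and Diaconis (2018) emphasize for importance sampling. The typical error has its own sharp threshold.

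**Proposition 1.** *Suppose that $c_n\ne0$ for all $n$. Let $n_*:=\inf\{n\geq 0:c_n<0<c_{n+1}\}$ and $r_*:=r_{n_*}$, with $r_\infty:=0$. Let $N=\lceil\gamma^{-b}\rceil$ with $b>0$, and let $u\to\infty$.*

*(a) If $b<r_*^2$, then $\hat\gamma/\gamma\to0$ in probability for every nonnegative second stage.*

*(b) If $b>r_*^2$, then $\bar\gamma_N/\gamma\to1$ in probability.*

*Proof.* See Appendix B. ∎

*Conclusions.* A half-space can fail in two ways. If the autocorrelation oscillates, a short first stage misses the relevant origins and the estimate is typically far too small. In the setting of Corollary 1(a) with $\pi_1<1/2$, typical first stages are adequate, but rare origins inflate the variance by a power of $1/\gamma$.

### 5.2 One Set for All Directions

One would like to store the origins once and reuse them for many events. We therefore consider
$$\mathcal V(A):=\limsup_{u\to\infty}\ \sup_{|w|=1}V_A(B_{w,u}).$$
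For $a\in[2/e,1]$ put
$$\varphi(a):=\sqrt{ae^{1-a}},\qquad\lambda(a):=\sqrt{e^a/2}.$$

**Theorem 4.** *Let $d\ge2$, let $F$ be invertible, and let $a\in[2/e,1]$. There are absolute constants $c,C>0$ with the following properties.*

*(a) The ball $A=\{|x|^2\le ad\}$ has $\alpha_A\ge c\,d^{-1/2}\tau^{-1}\varphi(a)^d$, and*
$$V_A(B_{w,u})\le C\,d^{5/2}\tau^3\lambda(a)^d\qquad\text{for all }w\text{ and }u.$$

*(b) Every recurrency set with $\alpha_A\ge2\varphi(a)^d$ satisfies*
$$1+\mathcal V(A)\ge c\,d^{-1/2}\tau^{-3}\lambda(a)^d.$$
*For $a=2/e$ this holds for every recurrency set, with no condition on $\alpha_A$.*

*Consequently, if $d\to\infty$ and $\log\tau=o(d)$, then*
$$\inf_A\mathcal V(A)=\Big(\frac{e^{1/e}}{\sqrt2}\Big)^{d+o(d)},$$
*and the ball of radius $\sqrt{2d/e}$ attains this rate.*

*Proof.* See Appendix C. ∎

*Conclusions.* In fixed dimension these balls have bounded origin variance, so a disc removes the obstruction in the rotating example. In high dimension, with $\log\tau=o(d)$, the curve $a\mapsto(\varphi(a)^d,\lambda(a)^d)$ describes the trade-off between entrance frequency and worst-case origin variance. Sets with $\alpha_A=e^{-o(d)}$, which include those maximizing $\alpha_A$, pay at least the rate $\sqrt{e/2}\approx1.166$ per dimension. The optimal set is entered exponentially rarely and pays $e^{1/e}/\sqrt2\approx1.022$.

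## 6 Summary

The origin variance is the part of the RMS error that depends on the recurrency set and not on the rare event method. For atomless chains satisfying (M) or (P), it is of the order of a mixing time when $A$ is adapted to $B$. For Gaussian autoregressions it can grow as a power of $1/\gamma$ if $A$ is a half-space. Under the assumptions of Theorem 4, it must grow exponentially in the dimension if $A$ ignores the direction of the event.

These results concern a first stage started in stationarity, and a small origin variance does not by itself make a given second stage efficient. The set of Theorem 2 is defined through $g$, which is an explicit series in the Gaussian case but unknown in general. Finding such a set from pilot runs remains open.

## A Technical Results

*Proof of Lemma 1.* (a) Put $b:=\mu(G)$. Under (M), the Markov property gives $\mathbb P(T_G>n+j)\le(1-b)\mathbb P(T_G>n)+\beta(j)$. So $U(s):=\mathbb P(T_G>s)$ satisfies
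$$U((1+b/2)s)\le(1-b)U(s)+\beta(\lfloor bs/2\rfloor).$$
Integrate over $[0,s_0]$ and use $(1+b/2)^{-1}\ge1-b/2$. This gives $\frac b2\int_0^{s_0}U\le\frac2b\tau_{\rm mix}$. Now let $s_0\to\infty$.

Under (P), let $k(x):=\mathbb E_x(T_G\wedge n)$. It vanishes on $G$ and satisfies $k\le1+Pk$, so $\mathcal E(k)\le\mu(k)$. By Cauchy–Schwarz, $\mu(k)^2\le(1-b)\|k\|^2$. Hence
$$\mu(k)^2\le\frac{1-b}{b}\operatorname{Var}_\mu k\le\frac{1-b}b\,\tau\,\mu(k).$$
Let $n\to\infty$.

(b) A cycle consists of $L'$ steps in $A$ followed by $L''$ steps in $A^c$, and $L'=T_{A^c}$ on $\{J_0=1\}$. By (2.2),
$$\mathbb ET_{A^c}=\tfrac12\mathbb E[J_0L'(L'+1)],\qquad\mathbb ET_A=\tfrac12\mathbb E[J_0L''(L''+1)].$$
Both claims follow. ∎

*Proof of Theorem 1(a).* Let $L_n:=L\circ\vartheta^n$ and $\Gamma_n:=g(X_{n+L_n})-\gamma L_n$. Applying (2.2) to $\Psi=J_1f(X_1)$ shows that, given $J_0=1$, the points $X_L$ and $X_0$ have the same law. Together with Lemma 1 this gives $J_0\Gamma_0\in L^2$.

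The process $g(X_n)+\sum_{k=0}^{n-1}(1_B(X_k)-\gamma)$ is a martingale. On $\{J_0=1\}$ and up to time $L$ it is dominated by $L+\sum_{k=0}^{L}|g(X_k)|$, which is integrable there by (2.2). Optional stopping yields
$$\xi_n=J_n\big(g(X_n)-\mathbb E[\Gamma_n\mid\mathcal F_n]\big).$$
Put $\eta_n:=J_n(\Gamma_n-\mathbb E[\Gamma_n\mid\mathcal F_n])$. If $J_n=0$ then $\Gamma_{n-1}=\Gamma_n-\gamma$, and if $J_n=1$ then $\Gamma_{n-1}=g(X_n)-\gamma$. In both cases
$$\xi_n-\gamma=\eta_n+\Gamma_{n-1}-\Gamma_n.$$
For $n<n'$ the variable $\eta_nJ_{n'}$ is $\mathcal F_{n'}$-measurable, so the $\eta_n$ are orthogonal.

It remains to bound the boundary term. Distinguishing $L>N$ from $L\le N$,
$$|\Gamma_0-\Gamma_N|\le\gamma(L\wedge N)+2\max_{1\le n\le N}J_n\big(|g(X_n)|+|g(X_{n+L_n})|+\gamma L_n\big).$$
A maximum of $N$ identically distributed $L^2$ variables has norm $o(\sqrt N)$. So does $L\wedge N$, because $\mathbb EL=\frac12\mathbb E[J_0L(L+1)]<\infty$. Hence $\gamma^2V=\|\eta_0\|^2$, which is (3.2). Finally, $\|\eta_0\|\le\|J_0(\Gamma_0-m)\|$, and Lemma 1(b) gives (3.3). ∎

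*Proof of Theorem 1(b).* We use the martingale approximation of Gordin and Lifšic (1978). Let $\psi\in L^2$ be the centered solution of $(I-P)\psi(x)=\mathbb E_x\xi_1-\gamma$. Then
$$M_n:=\xi_n-\gamma+\psi(X_n)-\psi(X_{n-1})\tag{A.1}$$
are martingale differences, and $\gamma^2V=\|M_1\|^2$.

From $\|\psi\|^2\le\tau\mathcal E(\psi)\le\tau\|\psi\|\|\xi_1\|$ we get $\|\psi\|\le\tau\|\xi_1\|$ and $\|\partial\psi\|^2\le2\tau\|\xi_1\|^2$. Thus $V\le(1+\sqrt{2\tau})^2D\le8\tau D$. We also obtain
$$\operatorname{Var}\Big(\sum_{n=1}^N\xi_n\Big)\le36\,\tau^2N\|\xi_1\|^2,\tag{A.2}$$
and this bound holds for any square-integrable function of $(X_{n-1},X_n)$ in place of $\xi_n$.

For the converse we use $\xi_1\ge0$. By (A.1),
$$\|(\partial\psi)_+\|\le\Lambda:=\gamma(1+\sqrt V).$$
Shift $\psi$ to have median $0$. By stationarity,
$$\|\partial\psi_+\|^2=2\mathbb E[\psi_+(X_1)\,\partial\psi_+],\qquad\|\partial\psi_-\|^2=2\mathbb E[\psi_-(X_0)(-\partial\psi_-)].$$
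Both $\partial\psi_+$ and $-\partial\psi_-$ are at most $(\partial\psi)_+$. So $\|\partial f\|^2\le2\Lambda\|f\|$ for $f=\psi_\pm$.

Each of these two functions vanishes on a set of measure at least $1/2$, so $\|f\|^2\le2\operatorname{Var}_\mu f\le\tau\|\partial f\|^2$. It follows that $\|\partial f\|\le2\sqrt\tau\Lambda$ and $\|f\|\le2\tau\Lambda$. Therefore
$$\|\partial\psi\|\le4\sqrt\tau\,\Lambda,\qquad\|\psi\|\le3\tau\Lambda.$$
Now (A.1) gives $\|\xi_1\|\le(1+4\sqrt\tau)\Lambda$. Hence $D\le30\tau(1+\sqrt V)^2$, which proves (3.4).

Let $v_N:=N\,\mathrm{RE}^2(\bar\gamma_N)$. If $N\ge144\tau^2$, summing (A.1) gives
$$\sqrt{v_N}\ge\sqrt V-6\tau(1+\sqrt V)/\sqrt N\ge(\sqrt V-1)/2,$$
so $D\le240\tau(1+v_N)$. If $N<144\tau^2$, nonnegativity of the $\xi_n$ gives $v_N\ge D-N$. In both cases (3.5) follows. ∎

*Derivation of (4.2).* We have $t(x)=1_B(x)+\mathbb E_x[(1-J_1)t(X_1)]$ and $\mu(t)\le\mathbb EL<\infty$. So $g-t$ is an integrable solution of the equation that defines $\psi$, and by ergodicity it differs from $\psi$ by a constant. Thus $M_1$ equals $g(X_1)-(1-J_1)t(X_1)$ minus its conditional mean given $X_0$. The triangle inequality gives $|\sigma(x)-\sigma_A(x)|^2\le\mathbb E_xM_1^2$, and Cauchy–Schwarz finishes the proof. ∎

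The next lemma lets us ignore further entrances when bounding $D$ from below.

**Lemma 2.** *Let $\Psi\ge0$ be $\mathcal F_0$-measurable and vanish on $\{J_0=0\}$. Let $S_n$ be the last entrance time up to time $n$. For integers $n,k_0\ge0$,*
$$\mathbb E[\Psi;\ X_n\in B,\ S_n\le k_0]\le\gamma\sqrt{(k_0+1)D}\,\|\Psi\|.$$
*In particular, $D_n:=\gamma^{-2}\|J_0P^n(X_0,B)\|^2$ satisfies $D_n\le(n+1)D$.*

*Proof.* The left side equals $\sum_{k=0}^{k_0\wedge n}\mathbb E[\Psi J_kt_{n-k}(X_k)]$, which is at most $\|\Psi\|\sum_k\|J_0t_{n-k}(X_0)\|$. Apply Cauchy–Schwarz to the sum and use $\sum_jt_j^2\le t^2$. For the last claim take $k_0=n$ and $\Psi=J_0P^n(X_0,B)$. ∎

## B Derivation of the Half-Space Exponents

Given $X_0=x$, the variable $Y_n$ is normal with mean $r_n\langle w_n,x\rangle$ and variance $1-r_n^2$. For $n\ge1$ and a standard normal $Y$, this gives
$$\frac{P^n(x,B)}\gamma=\mathbb E\big[k_{r_n}(\langle w_n,x\rangle,Y)\mid Y\ge u\big],\tag{B.1}$$
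where, for $0\le r\le\rho$, the Mehler kernel is
$$k_r(z,y):=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{z^2}2-\frac{(z-ry)^2}{2(1-r^2)}\Big)\le\sqrt\tau\,e^{z^2/2}.\tag{B.2}$$
In this appendix constants may depend on $F,w,\ell$. We put $n_0:=\lceil\tau u^2\rceil$, so that $\rho^{n_0}/\sqrt\gamma\to0$.

*Proof of Theorem 3.* For $n\ge1$ let $Y_n'$ be a copy of $Y_n$ that is conditionally independent of it given $\mathcal F_0$. Then
$$\gamma^2D_n=\mathbb P(Y_0\le\ell<Y_{-1},\ Y_n\ge u,\ Y_n'\ge u).\tag{B.3}$$
Let $\Pi=a_0Y_0-a_1Y_{-1}$ be the projection of $Y_n$ onto $\mathcal C$, and put $W:=\frac12(Y_n+Y_n')-\Pi$. The residual $Y_n-\Pi$ is orthogonal to $\Pi$ and has nonpositive covariance with every element of $\mathcal C$. Since $\operatorname{Cov}(Y_n,Y_n')=r_n^2$, we obtain
$$\operatorname{Var}W=\operatorname{Cov}(W,Y_n)=\operatorname{Cov}(W,Y_n')=\frac{1+\Delta_n}2,\qquad\operatorname{Cov}(W,Y_0)\le0\le\operatorname{Cov}(W,Y_{-1}).\tag{B.4}$$

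*Upper bound.* The coefficients $a_0,a_1$ are bounded uniformly in $n$, because $\|\Pi\|\le1$ and $|c_1|<1$. So the event in (B.3) implies $W\ge u-C$. For large $u$, uniformly in $n\ge1$,
$$D_n\le\gamma^{-2}\exp\Big(-\frac{(u-C)^2}{1+\Delta}\Big)=\gamma^{-\kappa+o(1)}.$$
Also $D_0=0$ for $u>\ell$. With $g=\sum_{n\geq0}(P^n1_B-\gamma)$,
$$\frac{\|J_0g(X_0)\|}{\gamma}\le\sum_{n\le n_0}\big(1+\sqrt{D_n}\big)+\sum_{n>n_0}\frac{\rho^n}{\sqrt\gamma}\le\gamma^{-\kappa/2+o(1)}.$$
By (3.3), $1+V\le\gamma^{-\kappa+o(1)}$.

*Lower bound.* Fix $n\ge1$ and tilt the law by $\exp(uW/\operatorname{Var}W)$. By (B.4), this shifts $W$, $Y_n$ and $Y_n'$ by $u$. It shifts $Y_0$ by a nonpositive amount and $Y_{-1}$ by a nonnegative amount. Therefore
$$\gamma^2D_n\ge e^{-u^2/(1+\Delta_n)}\,\mathbb E\big[e^{-uW/\operatorname{Var}W};\ Y_0\le\ell<Y_{-1},\ Y_n\ge0,\ Y_n'\ge0\big].$$
The last event does not depend on $u$, and it has positive probability because the noise is nondegenerate. So the expectation is at least $e^{-O(u)}$, and Lemma 2 gives
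$$D\ge\gamma^{-2\Delta_n/(1+\Delta_n)+o(1)}.$$
Taking the supremum over $n$ yields $D\ge\gamma^{-\kappa+o(1)}$. The theorem follows from (3.4) and (3.5). ∎

*Proof of Corollary 1.* (a) Write $c_n=\sum_i\pi_i\lambda_i^n$ with $\lambda_1>\lambda_2>\dots>0$, $\pi_i>0$ and $\sum_i\pi_i=1$. Then $r_n^2=c_{2n}$. By Chebyshev's association inequality,
$$\operatorname{Cov}(Y_n-c_nY_0,Y_{-1})=c_{n+1}-c_1c_n\ge0.$$
Hence $\Pi=c_nY_0$ and $\Delta_n=c_{2n}-2c_n^2$.

If $\pi_1\ge1/2$, then $c_{2n}\le\lambda_1^nc_n\le c_n^2/\pi_1\le2c_n^2$ for all $n$. If $\pi_1<1/2$, then $\lambda_1^{-2n}\Delta_n\to\pi_1(1-2\pi_1)>0$.

(b) Here $F$ is $\rho=1-h+O(h^2)$ times a rotation through $\omega=\theta h+O(h^2)$. Thus $r_n=\rho^n$, $c_n=\rho^n\cos n\omega$ and $c_1=1-h$. Moreover $c_{n+1}-c_n=O(h)$ uniformly in $n$. Projecting onto the two edges of $\mathcal C$, and onto its linear span, gives
$$\delta_n\ge\max(c_n,-c_{n+1})\ge|c_n|-O(h),\qquad\delta_n^2\le c_n^2+\frac{(c_{n+1}-c_1c_n)^2}{1-c_1^2}=c_n^2+O(h).$$
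So $\Delta_n=-\rho^{2n}\cos2n\omega+O(h)$ uniformly in $n$, and $\Delta\to\max_{s\ge0}(-e^{-s}\cos\theta s)$. The maximum is attained at $\theta s=\pi/2+\arctan\theta$. ∎

*Proof of Proposition 1.* Let $\mathbb Q:=\mathbb P(\,\cdot\mid X_0\in B)$. We first show that
$$\mathbb Q(K>2n_0)\to0,\qquad|O|/u\to r_*\ \text{ in }\mathbb Q\text{-probability}.\tag{B.5}$$
If $K>2n_0$, there is no entrance in $[-2n_0,-n_0]$. That event belongs to $\mathcal F_{-n_0}$, so its $\mathbb Q$-probability is at most $\mathbb P(L>n_0)+\rho^{n_0}/\sqrt\gamma\to0$.

Next, $X_{-n}=r_nw_nY_0+\tilde X_n$, where the $\tilde X_n$ are centered Gaussian vectors, independent of $Y_0$, with covariance at most $I$. Under $\mathbb Q$ we have $Y_0/u\to1$ and $\max_{n\le2n_0}|\tilde X_n|/u\to0$ in probability. In particular $Y_{-n}/u\to c_n\ne0$ for each $n$. An entrance at time $-n$ means $Y_{-n}\le\ell<Y_{-n-1}$, so $K\to n_*$ in probability. This proves (B.5).

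(a) Let $G:=\{|x|\ge(r_*-\varepsilon)u\}$, with $\varepsilon\in(0,r_*)$ so small that $b<(r_*-\varepsilon)^2$. Then $N\mu(G)\to0$, so the first stage avoids $G$ with probability tending to one. By (2.3) and (B.5),
$$\mathbb E[\hat\gamma;\ X_1,\dots,X_N\notin G]\le\mathbb E[\xi_0;\ X_0\notin G]=\gamma\,\mathbb Q(O\notin G)=o(\gamma).$$
Apply Markov's inequality.

(b) Choose $\varepsilon>0$ with $(r_*+\varepsilon)^2<b$, and put
$$\xi_n':=J_n\,1\{|X_n|\le(r_*+\varepsilon)u\}\sum_{j\le2n_0}t_j(X_n)\le\xi_n.$$
By (2.3) and (B.5), $\mathbb E(\xi_0-\xi_0')=o(\gamma)$. Since $t_0=0$ on $A$, (B.1) and (B.2) give $\xi_0'\le\gamma^{1-(r_*+\varepsilon)^2+o(1)}$. As $\mathbb E\xi_0'\le\gamma$, it follows that $\|\xi_0'\|^2=o(N\gamma^2)$. Apply (A.2) to $\xi'$ and Markov's inequality to the average of $\xi-\xi'$. ∎

## C Derivation of the Optimal Radius

In this appendix all constants are absolute. Let $A_a:=\{|x|^2\le ad\}$. Then
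$$c\,d^{-1/2}\varphi(a)^d\le\mu(A_a)\le\varphi(a)^d,\qquad\mu(A_a^c)\ge c.\tag{C.1}$$
The first bound is the volume of $A_a$ times the minimum of the density on it, evaluated with Stirling's formula. The second is Chernoff's bound. The third holds because $\mathbb P(\chi_d^2>d)$ is positive and tends to $1/2$. Note also that
$$\varphi(a)\lambda(a)=\sqrt{ae/2}\ge1,\quad\text{with equality at }a=2/e.\tag{C.2}$$

*Proof of Theorem 4(a).* Let $A=A_a$. The bound on $\alpha_A=\mathcal E(1_A)$ follows from (P) and (C.1). By Lemma 1(a), (C.1) and (C.2),
$$\mathbb ET_A+\mathbb ET_{A^c}\le C\tau\sqrt d\,\lambda(a)^d.\tag{C.3}$$
Since $1_A(x)\le1\{|x_1|\le\sqrt d\}\,e^{(ad-|x|^2)/2}$,
$$\int_Ae^{x_1^2}\,\mu(dx)\le e^{ad/2}\,\frac{2\sqrt d}{\sqrt{2\pi}}\,2^{-(d-1)/2}\le C\sqrt d\,\lambda(a)^d.\tag{C.4}$$
By symmetry, $x_1$ may be replaced here by any $\langle w_n,x\rangle$.

For $0<r\le\rho$, $|z|\le\sqrt d$ and $b:=r(1+|y|)$, we claim that
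$$\big|k_r(z,y)-1\{b\le2\sqrt d+2\}\big|\le Cd\sqrt\tau\,\min(b,1/b)\,e^{z^2/2}.\tag{C.5}$$
There are three cases.

- If $b>2\sqrt d+2$, then $|z-ry|\ge b/2$, so $k_r\le\sqrt\tau e^{z^2/2}e^{-b^2/8}$.
- If $1/d\le b\le2\sqrt d+2$, then $d\min(b,1/b)\ge c$, and (B.2) suffices.
- If $b<1/d$, then $r<1/2$ and $|\log k_r|\le C(r^2+r|zy|+r^2z^2+r^2y^2)\le Cdb\le C$. Hence $|k_r-1|\le Cdb$.

Let $b_n:=r_n(1+|Y|)$. Since $b_{n+1}\le\rho b_n$, we have $\sum_n\min(b_n,1/b_n)\le2\tau$. Take $g=\sum_{n\ge0}(P^n1_B-\gamma)$ and
$$m:=-\gamma-\gamma\,\mathbb E\big[\#\{n\ge1:b_n>2\sqrt d+2\}\mid Y\ge u\big].$$
This is finite, because the count is at most $\tau\log(1+|Y|)$. By (B.1),
$$\frac{g(x)-m}\gamma=\frac{1_B(x)}\gamma+\mathbb E\Big[\sum_{n\ge1}\big(k_{r_n}(\langle w_n,x\rangle,Y)-1\{b_n\le2\sqrt d+2\}\big)\,\Big|\,Y\ge u\Big].$$
On $A$ the first term is at most $C\sqrt d\,e^{\langle w,x\rangle^2/2}$, by the standard lower bound for the normal tail. Minkowski's inequality, (C.4) and (C.5) now give
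$$\gamma^{-2}\|1_A(g-m)\|^2\le Cd^{5/2}\tau^3\lambda(a)^d.$$
Since $J_0\le1_A(X_0)$, the claim follows from (3.3) and (C.3). ∎

*Proof of Theorem 4(b).* If $a=2/e$ and $\alpha_A<2\varphi(a)^d$, then (3.1) and (C.2) give $D\ge\lambda(a)^d/2$ for every $B$, and (3.4) finishes the proof. We may therefore assume $\alpha_A\ge2\varphi(a)^d$.

*Step 1: a direction with many distant origins.* By (C.1),
$$\mathbb P(J_0=1,\ |X_0|^2>ad)\ge\varphi(a)^d.$$
Put $s:=\sqrt{(a-1/2)d}$, so that $s^2\ge d/5$. The area of a spherical cap is at least that of its base. Hence, for $v$ uniform on the unit sphere and $|x|^2>ad$,
$$\mathbb P(\langle v,x\rangle\ge s)\ge c\,d^{-1/2}\Big(1-\frac{s^2}{ad}\Big)^{(d-1)/2}\ge c\,d^{-1/2}(2a)^{-d/2}.$$
By averaging, there is a unit vector $v$ for which the event $E:=\{J_0=1,\ \langle v,X_0\rangle\ge s\}$ has probability $p\ge c\,d^{-1/2}(e^{1-a}/2)^{d/2}$. Thus
$$e^{s^2}p\ge c\,d^{-1/2}\lambda(a)^d,\qquad p\ge e^{-Cd}.\tag{C.6}$$

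*Step 2: rare events that these origins favor.* For $n\ge1$, invertibility of $F$ lets us choose $w$ with $w_n=v$. Put $u:=s/r_n$ and $B:=B_{w,u}$. Then $u\ge s\rho^{-n}\to\infty$ as $n\to\infty$.

Let $\bar\Phi$ be the standard normal tail function. Since $e^{y^2/2}\bar\Phi(y)$ is decreasing, on $E$ we have
$$P^n(X_0,B)\ge\bar\Phi\big(u\sqrt{1-r_n^2}\big)\ge e^{s^2/2}\gamma.$$
So $\mathbb Q:=\mathbb P(\,\cdot\mid X_n\in B)$ satisfies $\mathbb Q(E)\ge e^{s^2/2}p$.

*Step 3: later entrances.* By (C.6) we can choose $R=C_1\sqrt d$ such that $\mu(|x|>R)\le p$. For any integer $k_0\ge0$,
$$\mathbb Q(E)\le\mathbb Q(E,\ S_n\le k_0)+\mathbb Q(|X_{S_n}|>R)+\sum_{k_0<k\le n}\mathbb Q(|X_k|\le R).$$
The first term is at most $\sqrt{(k_0+1)pD}$ by Lemma 2. By (2.3), the second equals $\gamma^{-1}\mathbb E[\xi_0;|X_0|>R]$, which is at most $\sqrt{pD}$.

For the sum, take $k_0:=\lceil C_2\tau^2\rceil$. Given $Y_n=y\ge u$, the variable $\langle w_{n-k},X_k\rangle$ is normal with variance at most $1$ and mean
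$$r_{n-k}\,y\ge s\rho^{-k}\ge se^{k/\tau}.$$
If $C_2$ is large, then $se^{k/\tau}\ge2R$ for all $k>k_0$. Hence
$$\mathbb Q(|X_k|\le R)\le\exp\big(-s^2e^{2k/\tau}/8\big)\le\exp\big(-dk/(20\tau)\big).$$
The sum is therefore at most $10\tau\exp(-C_2d\tau/20)$. By (C.6), this is at most $p/2$ for a large absolute constant $C_2$.

Combining Steps 2 and 3 gives $\frac12e^{s^2/2}p\le2\sqrt{(k_0+1)pD}$. By (C.6),
$$D_A(B_{w,u})\ge\frac{e^{s^2}p}{16(k_0+1)}\ge c\,d^{-1/2}\tau^{-2}\lambda(a)^d.$$
This bound does not depend on $n$. Letting $n\to\infty$ and using (3.4) proves (b).

The last assertion of the theorem follows from (a) and (b) with $a=2/e$. ∎
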